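# Causal Bounds and Many Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

An instrument can bound the causal effect of a binary variable $B$ on an outcome $C$ even if $B$ and $C$ are never recorded together. Sharp bounds for such data are known for one instrument with two or three levels. With several instruments the separate bounds can be intersected, but this gains almost nothing when each instrument is weak. We derive sharp bounds and complete instrumental inequalities for any collection of jointly valid instruments $A_1,\dots,A_J$, given their distribution and separate regressions of $B$ and $C$ on them. This covers pairwise data on $(B,A_j)$ and $(C,A_j)$, as used in Mendelian randomisation. For one instrument with an arbitrary sample space the bounds have a closed form. For independent instruments we show that a Gaussian formula in five summary numbers describes the sharp bounds. Its error is linear in the largest single association, uniformly in the number and distributions of the instruments. Weak instruments therefore accumulate: there are pairwise data for which the intersected bounds tend to $[-1,1]$ while the sharp bounds are a single point.

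## 1 Introduction

When a treatment $B$ and an outcome $C$ share an unobserved cause $U$, their association does not determine the effect of intervening on $B$. An instrument $A$, which is independent of $U$ and affects $C$ only through $B$, restricts that effect. In linear models it is enough to know the regressions of $B$ and of $C$ on $A$. These may come from different studies, and many weak instruments may be pooled. This paper determines what the same information yields when linearity is dropped.

For joint data on $(C,B,A)$, bounds were given by Robins (1989) and Manski (1990), and sharp bounds by Balke and Pearl (1997). Dawid (2003) obtained the latter from a convex hull in a latent variable model. Richardson and Robins (2014) allow any finite instrument, and Song et al. (2024) and Boushehrian et al. (2026) treat more general categorical models. Diemer et al. (2023) apply bounds with several genetic instruments to individual-level data. All of these need $B$ and $C$ to be observed together. Zeitler and Silva (2022) use constraints on small marginal models to obtain valid, but generally not sharp, bounds in larger graphs.

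The closest work is Ramsahai (2007), which gives the sharp bounds and constraints for binary $A$, $B$ and $C$ from $(B\,|\,A)$ and $(C\,|\,A)$ data. The computation has been extended to three instrument levels (Palmer et al., 2011; Ramsahai, 2012). Trane and Kang (2022) study these bounds in Mendelian randomisation. They find them wide for weak instruments, and little improved by intersecting over instruments. The obvious remedy is to treat $(A_1,\dots,A_J)$ as one instrument. That requires the distributions of $B$ and $C$ given the whole vector, which pairwise studies do not supply.

We solve the problem for the data that are supplied. Theorem 1 gives the sharp bounds for any instruments and any regression summaries. It contains the result of Ramsahai (2007) as the case of one binary instrument. Theorem 2, the main result, reduces the problem for independent instruments to a convex programme in four variables, with an explicit error that does not grow with $J$. To our knowledge, sharp bounds from pairwise data on several instruments have not been given before.

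Several ideas are borrowed. The convex hull argument follows Dawid (2003) and Ramsahai (2007). For fair binary instruments, the regression coefficients of a bounded function are its Chow parameters (Chow, 1961). Gaussian limits for small Chow parameters appear in Khot et al. (2007) and Matulef et al. (2010). We need a two-sided, uniform statement in which prescribed regressions are realised exactly, and we prove it in Appendix A. The proof uses the Gaussian isoperimetric function and an induction over coordinates, in the manner of Bobkov (1997).

## 2 Properties of Regression Data

Let $A$ take values in any measurable space and have a known distribution. Let $V$ be a closed subspace of the square integrable functions of $A$ which contains the constants. Write $\Pi$ for the orthogonal projection onto $V$. The variable $B$ is binary and $C$ takes values in $[0,1]$. With $\theta=P(B=1\,|\,A)$ and $\gamma=E(C\,|\,A)$, the data are

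$$x=\Pi(2\theta-1),\qquad y=\Pi(2\gamma-1).$$

There are three main cases.

- If $V$ contains all square integrable functions, the data are $\theta$ and $\gamma$.
- If $A=(A_1,\dots,A_J)$ and $V$ is the closure of the sums $\sum_j h_j(A_j)$, the data are equivalent to all of $P(B=1\,|\,A_j)$ and $E(C\,|\,A_j)$. For binary $C$ these determine the pairwise distributions. We call this *pairwise data*.
- If $V$ consists of the affine functions of a vector $A$, the data are the two sets of least squares coefficients.

For $v\in V$ define

$$\|v\|=\inf\{\operatorname{ess\,sup}|f| : \Pi f=v\},$$

with the value $\infty$ if there is no such bounded $f$. The set $\{f:|f|\le1\}$ is convex and weakly compact in $L^2$. Hence a finite infimum is attained, and

$$\mathcal K=\{v:\|v\|\le1\}=\Pi\{f:|f|\le 1\}$$

is convex and weakly compact. For $h\in V$ we have $\max_{v\in\mathcal K}E(vh)=E|h|$. The function $\|\cdot\|$ is homogeneous and satisfies the triangle inequality. Since $\Pi$ is a contraction, $Ev^2\le\|v\|^2$.

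## 3 Model

We assume $A\perp\!\!\!\perp U$ and $C\perp\!\!\!\perp A\,|\,(B,U)$. We also assume that an intervention on $B$ leaves the distributions of $U$ and of $C$ given $(B,U)$ unchanged. The sample space of $U$ is unrestricted. When $A$ is a vector, the assumptions apply to the whole vector with one $U$, so the instruments are jointly valid.

A model is thus specified by a distribution for $U$ and measurable functions

$$\delta(a,u)=P(B=1\,|\,A=a,U=u),\qquad \eta_b(u)=E(C\,|\,B=b,U=u),$$

with values in $[0,1]$. The causal effect is

$$\alpha=E(C\,||\,B=1)-E(C\,||\,B=0)=E\{\eta_1(U)-\eta_0(U)\},$$

where $||$ denotes intervention. We call $\alpha$ *compatible* with the data if some model produces $(x,y,\alpha)$. The data *fit* if some $\alpha$ is compatible.

## 4 Bounding Causal Effects

Define

$$\nu(\alpha)=\min_{m\in\mathbb R,\;g\in V}\Big[\max\{|m|,\|g\|\}+\max\{\|x+y-m-g\|-\alpha,\;\|x-y+m-g\|+\alpha\}\Big].\tag{1}$$

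The second maximum is at least $|\alpha|$. The objective is weakly lower semicontinuous with bounded level sets, so the minimum is attained. It is jointly convex in $(m,g,\alpha)$, so $\nu$ is convex.

**Theorem 1.** *The following are equivalent.*

1. *$\alpha$ is compatible with $(x,y)$.*
2. *$\nu(\alpha)\le1$.*
3. *For all $h_1,h_2\in V$ and $\lambda\in\mathbb R$,*
$$E(xh_1+yh_2)+\lambda\alpha\le\max\{E|h_1|+|Eh_2|,\;E|h_1+h_2|+\lambda,\;E|h_1-h_2|-\lambda\}.\tag{2}$$

*The data fit if and only if all the inequalities (2) with $\lambda=0$ hold. Every compatible $\alpha$ is produced by a model in which $C$ is binary and $U$ has at most four values.*

*Proof.* The condition $\nu(\alpha)\le1$ says that there are $s,m\in\mathbb R$ and $g\in V$ with

$$|m|\le s,\quad\|g\|\le s,\quad\|x+y-m-g\|\le1-s+\alpha,\quad\|x-y+m-g\|\le1-s-\alpha.\tag{3}$$

Take any model and put $\xi=2\delta-1$, $e=\eta_1-\eta_0$ and $\mu=\eta_0+\eta_1-1$. Then $|\mu|\le1-|e|$ and $E(2C-1\,|\,A,U)=\mu+e\xi$. Let $m=E\mu$, $s=1-E|e|$ and

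$$f_0(a)=E\{(1-|e|)\,\xi(a,U)\},\qquad f_\pm(a)=E\{(|e|\pm e)\,\xi(a,U)\}.$$

Then $|m|\le s$, $|f_0|\le s$ and $|f_\pm|\le1-s\pm\alpha$. Since $A\perp\!\!\!\perp U$,

$$2\theta-1=f_0+\tfrac12(f_++f_-),\qquad 2\gamma-1=m+\tfrac12(f_+-f_-).\tag{4}$$

Applying $\Pi$ gives (3) with $g=\Pi f_0$.

Conversely, suppose (3) holds. Choose $f_0,f_+,f_-$, bounded by $s$, $1-s+\alpha$ and $1-s-\alpha$, whose projections are the three functions in (3). Define a model by the following table, omitting rows of probability zero.

| $P(U=u)$ | $(\eta_0,\eta_1)$ | $\xi(\cdot,u)$ |
|---|---|---|
| $(s+m)/2$ | $(1,1)$ | $f_0/s$ |
| $(s-m)/2$ | $(0,0)$ | $f_0/s$ |
| $(1-s+\alpha)/2$ | $(0,1)$ | $f_+/(1-s+\alpha)$ |
| $(1-s-\alpha)/2$ | $(1,0)$ | $f_-/(1-s-\alpha)$ |

This model satisfies (4), so it has data $(x,y)$, and its causal effect is $\alpha$.

The table shows that every attainable triple $(x,y,\alpha)$ lies in the convex hull of the four sets

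$$\{(v,1,0)\},\quad\{(v,-1,0)\},\quad\{(v,v,1)\},\quad\{(v,-v,-1)\},\qquad v\in\mathcal K.$$

Every point of that hull is attainable, by mixing models. The four sets are convex and weakly compact, so their hull is too. Its support function is the right side of (2), and the separation theorem gives the equivalence with (2). Applying the same argument to the projection of the hull onto $(x,y)$ gives the case $\lambda=0$. ∎

When $\theta$ and $\gamma$ are known in full, (1) can be solved explicitly. Using essential suprema and infima over $A$, put

$$\begin{aligned}
l_0&=\max\{0,\sup(\gamma-\theta)\},& u_0&=\min\{1,\inf(\gamma+\theta)\},\\
l_1&=\max\{0,\sup(\gamma+\theta)-1\},& u_1&=\min\{1,1+\inf(\gamma-\theta)\},\\
l_2&=\sup\gamma,& u_2&=1+\inf\gamma .
\end{aligned}$$

**Corollary 1.** *For an instrument with any sample space, $(\theta,\gamma)$ fit if and only if*

$$l_0\le u_0,\qquad l_1\le u_1,\qquad l_0+l_1\le u_2,\qquad l_2\le u_0+u_1.\tag{5}$$

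*The sharp bounds are then*

$$\max\{l_1-u_0,\;2l_1-u_2,\;l_2-2u_0\}\le\alpha\le\min\{u_1-l_0,\;2u_1-l_2,\;u_2-2l_0\}.\tag{6}$$

*Proof.* Here $\|\cdot\|$ is the essential supremum norm, so (3) asks that $g(a)$ lie in three intervals. They are non-empty when $0\le s\le1-|\alpha|$. They have a common point when they meet in pairs, and we may take $g(a)$ to be the largest left endpoint. The conditions for meeting in pairs are

$$|x+y-m|\le1+\alpha,\qquad|x-y+m|\le1-\alpha,\qquad|y-m|\le1-s.$$

The best choice is $s=|m|$. Since $|y|\le 1$, the last condition is then $2m-1\le y\le 2m+1$. In terms of $\mu_0=(1+m-\alpha)/2$ and $\mu_1=(1+m+\alpha)/2$, all the conditions together read

$$l_0\le\mu_0\le u_0,\qquad l_1\le\mu_1\le u_1,\qquad l_2\le\mu_0+\mu_1\le u_2.$$

As $l_2\le1\le u_2$, this polygon is non-empty exactly under (5). Substituting $\mu_1=\mu_0+\alpha$ and eliminating $\mu_0$ gives (6). ∎

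For the two trials analysed by Ramsahai (2007), (6) returns the intervals reported there, $[0.384,\,0.853]$ and $[-0.1974,\,0.0064]$.

## 5 Many Instruments

For pairwise data on discrete instruments, (1) is a linear programme whose size is exponential in $J$, and the difficulty is intrinsic. If $y=0$, the triangle inequality gives $\nu(\alpha)\ge\|x\|=\nu(0)$, so the data fit exactly when $\|x\|\le1$. For independent fair binary instruments, this asks whether a vector is the vector of Chow parameters of a $[0,1]$-valued function. Gopalan, Nisan and Roughgarden (2015) prove that problem #P-hard under Turing reductions. We now show that the problem has a simple approximate solution when no single instrument is strong.

Let $A_1,\dots,A_J$ be independent, with arbitrary distributions. Let

$$V=\mathbb R\oplus V_1\oplus\dots\oplus V_J,$$

where $V_j$ is a closed space of mean zero functions of $A_j$. This includes pairwise data. Each $A_j$ may also be a block of dependent genetic variants, with $V_j$ spanned by the centred allele counts in the block. Write

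$$x=\bar x+\sum_jx_j,\qquad y=\bar y+\sum_jy_j,\qquad x_j,y_j\in V_j .$$

For pairwise data, $x_j=2\{P(B=1\,|\,A_j)-P(B=1)\}$ and $y_j=2\{E(C\,|\,A_j)-EC\}$.

Let $Z$ be standard normal with density $\phi$ and distribution function $\Phi$. Put

$$L(z)=E|z+Z|=z\{2\Phi(z)-1\}+2\phi(z),$$

and note that $L(z)\ge\max\{|z|,\sqrt{2/\pi}\}$. For $t\in\mathbb R$ and $\sigma\ge0$ define

$$N(t,\sigma)=\sup_z\frac{zt+\sigma}{L(z)},\qquad\|v\|_G=N(Ev,\operatorname{sd}v).\tag{7}$$

Then $\|\cdot\|_G$ is a norm, $N$ increases with $\sigma$, and $N(t,\sigma)\ge N(t,0)=|t|$. If $\sigma>0$, there are $z\in\mathbb R$ and $r>0$ with

$$t=r\{2\Phi(z)-1\},\qquad\sigma=2r\phi(z),\tag{8}$$

and then $N(t,\sigma)=r$. Indeed, $wt+\sigma=rE\{(w+Z)\operatorname{sgn}(z+Z)\}\le rL(w)$ for every $w$, with equality at $w=z$. In particular $N(0,\sigma)=\sigma\sqrt{\pi/2}$.

Let $\nu_G$ be defined by (1) with $\|\cdot\|_G$ in place of $\|\cdot\|$.

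**Theorem 2.** *Suppose $|x_j|\le\varepsilon$ and $|y_j|\le\varepsilon$ for all $j$, where $\varepsilon>0$. Then, for every $\alpha$,*

$$\nu_G(\alpha)-12\varepsilon\le\nu(\alpha)\le\nu_G(\alpha)+28\varepsilon.\tag{9}$$

*Hence the sharp interval satisfies*

$$\{\alpha:\nu_G(\alpha)\le1-28\varepsilon\}\subseteq\{\alpha\text{ compatible}\}\subseteq\{\alpha:\nu_G(\alpha)\le1+12\varepsilon\}.$$

*The value $\nu_G(\alpha)$ is the minimum of a convex programme in four real variables. It depends on the data only through $\bar x$, $\bar y$, $\operatorname{Var}x$, $\operatorname{Var}y$ and $\operatorname{Cov}(x,y)$.*

No condition is placed on $J$, on the allele frequencies, on the prevalences or on the rank of the covariance matrix. The proof uses the following result, which is proved in Appendix A.

**Lemma 1.** *Let $d_j=d_j(A_j)$ have mean zero and satisfy $|d_j|\le\varepsilon$. Put $S=\sum_jd_j$ and $\sigma^2=ES^2$, and let $t\in\mathbb R$.*

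*(a) If $|f|\le r$, $Ef=t$ and $E(fS)\ge\sigma^2$, then $N(t,\sigma)\le r+3\varepsilon$.*

*(b) There is a function $f$ of $A$ with $|f|\le N(t,\sigma)+7\varepsilon$ and $E(f\,|\,A_j)=t+d_j$ for every $j$.*

*Proof of Theorem 2.* Let $\mathcal T\subset V$ be the triangle, possibly degenerate, with vertices

$$0,\qquad\sum_j(x_j+y_j),\qquad\sum_j(x_j-y_j).$$

The difference between a vertex and any point of $\mathcal T$ is a convex combination of differences of vertices. It therefore has the form $\sum_jd_j$ with $d_j\in V_j$ and $|d_j|\le2\varepsilon$.

Fix $(m,g)$ and write $g=\bar g+g^\circ$ with $\bar g=Eg$. Let $g^*$ be the point of $\mathcal T$ nearest to $g^\circ$ in $L^2$. Each of the three functions $-g$, $x+y-m-g$ and $x-y+m-g$ has the form $v=t+c-g^\circ$, where $t$ is a constant and $c$ is a vertex. Replacing $g$ by $\bar g+g^*$ changes $v$ to $v^*=t+S$, where $S=c-g^*$. The nearest point property gives $E\{(g^*-g^\circ)(c-g^*)\}\ge0$, that is,

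$$E(vS)\ge ES^2.\tag{10}$$

By (10) and the Cauchy–Schwarz inequality, $\operatorname{sd}v^*\le\operatorname{sd}v$, so $\|v^*\|_G\le\|v\|_G$. Thus in computing $\nu_G$ we may restrict $g$ to $\mathbb R+\mathcal T$. The variables are then $m$, $\bar g$ and two coordinates in $\mathcal T$, and the objective involves only the five stated numbers.

We apply Lemma 1 with $2\varepsilon$ in place of $\varepsilon$. The function in part (b) has projection $v^*$, so

$$\|v^*\|\le\|v^*\|_G+14\varepsilon\le\|v\|_G+14\varepsilon.$$

The objective in (1) is a sum of two maxima, so $\nu\le\nu_G+28\varepsilon$.

For the other direction, suppose $\|v\|<\infty$ and choose $f$ with $\Pi f=v$ and $|f|\le\|v\|$. Then $Ef=t$. Since $S\in V$, we have $E(fS)=E(vS)\ge ES^2$ by (10). Part (a) gives $\|v^*\|_G\le\|v\|+6\varepsilon$, and so $\nu_G\le\nu+12\varepsilon$. The inclusions follow from Theorem 1. ∎

**Corollary 2.** *If $\nu_G(\alpha_0)\le1-\rho$ for some $\alpha_0$ and some $\rho\ge28\varepsilon$, then the data fit. Each sharp bound is within $56\varepsilon/\rho$ of the corresponding endpoint of $\{\alpha:\nu_G(\alpha)\le1\}$.*

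*Proof.* By (9), $\alpha_0$ is compatible. Put $\lambda=28\varepsilon/\rho$ and $\alpha'=(1-\lambda)\alpha+\lambda\alpha_0$. Convexity of $\nu_G$ gives two implications. If $\nu_G(\alpha)\le1$, then $\nu_G(\alpha')\le1-28\varepsilon$, so $\nu(\alpha')\le1$. If $\nu(\alpha)\le1$, then $\nu_G(\alpha)\le1+12\varepsilon$, so $\nu_G(\alpha')\le1$. In both cases $\alpha,\alpha_0\in[-1,1]$, so $|\alpha'-\alpha|\le2\lambda$. ∎

The programme simplifies under a symmetry. Suppose $\|v+c\|\ge\|v\|$ for $v=x\pm y$ and all constants $c$. Then

$$\nu(\alpha)=\max\{\|x+y\|-\alpha,\;\|x-y\|+\alpha\}.\tag{11}$$

The choice $m=g=0$ gives this value, and the triangle inequality shows that no choice gives less. The same argument applies to $\nu_G$, where the condition holds whenever $EB=EC=1/2$. In that case the Gaussian interval is

$$\sqrt{\pi/2}\;\operatorname{sd}(x+y)-1\le\alpha\le1-\sqrt{\pi/2}\;\operatorname{sd}(x-y).\tag{12}$$

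If also $y=\beta x$ with $|\beta|\le1$, then (12) is $k\beta\pm(1-k)$, where $k^2=(\pi/2)\operatorname{Var}x$. Here $\beta$ is the usual linear instrumental variable estimand. The number $k^2$ is the variance explained in $B$ on the liability scale of Dempster and Lerner (1950).

## 6 Comparison with Separate Bounds

We now compare the sharp bounds for pairwise data with the *intersected bounds*, obtained by applying (6) to each $A_j$ alone and intersecting.

### 6.1 Example 1

Consider independent instruments satisfying the hypothesis of Theorem 2, with data that fit. With no instrument, (6) reduces to

$$|EB+EC-1|-1\le\alpha\le1-|EB-EC|.\tag{13}$$

Using one $A_j$ changes each $l_i$ and $u_i$ by at most $\varepsilon$. So the intersected bounds are within $3\varepsilon$ of (13), however large $J$ is. The sharp bounds behave differently.

**Proposition 1.** *For any $A$ and $V$, every compatible $\alpha$ satisfies*

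$$|EB+EC-1|-1+\tfrac14\operatorname{Var}(x+y)\le\alpha\le1-|EB-EC|-\tfrac14\operatorname{Var}(x-y).$$

*Proof.* Put $r=1-\alpha\le2$, $d=|Ex-Ey|=2|EB-EC|\le2$ and $\sigma^2=\operatorname{Var}(x-y)$. By (3), $|m|\le r$ and $\|x-y+m\|\le r$. Since $Ev^2\le\|v\|^2$, we get $\sigma^2\le r^2-(d-r)_+^2$.

If $r<d$, then $\sigma^2\le d(2r-d)\le2(2r-d)$. If $r\ge d$, then $\sigma^2\le r^2\le2r\le 2(2r-d)$. Either way $r\ge d/2+\sigma^2/4$, which is the upper bound. The lower bound follows in the same way with $r=1+\alpha$ and $x+y-m$. ∎

For independent instruments, $\operatorname{Var}(x\pm y)=\sum_j\operatorname{Var}(x_j\pm y_j)$. Let $\varepsilon\to0$ with these two sums bounded away from zero. The intersected bounds then retain no information from the instruments, while both sharp bounds improve on (13) by a fixed amount.

### 6.2 Example 2

Let the $A_j$ be independent and uniform on $\{-1,1\}$. Put $W=\sum_jA_j$ and $c_J=E|W|/J$, so that $c_J\sim\sqrt{2/(\pi J)}$. For $0\le k\le1$ and $|\beta|\le1$, consider the data

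$$P(B=1\,|\,A_j)=\tfrac12(1+kc_JA_j),\qquad P(C=1\,|\,A_j)=\tfrac12(1+\beta kc_JA_j).$$

Then $x=kc_JW$ and $y=\beta x$.

By symmetry $\Pi\operatorname{sgn}W=c_JW$, so $\|c_JW\|\le1$. If $\Pi f=c_JW+c$ for a constant $c$, then $E(fW)=E|W|$, so $\operatorname{ess\,sup}|f|\ge1$. Thus $\|c_JW\|=1$ and (11) applies. For every $J$ the sharp interval is exactly

$$k\beta\pm(1-k).$$

The same calculation for one instrument shows that the intersected bounds are $kc_J\beta\pm(1-kc_J)$, which tend to $[-1,1]$. When $k=1$, the sharp interval is the single point $\beta$. Table 1 gives an intermediate case.

Table 1: Bounds on $\alpha$ for $k=0.8$ and $\beta=0.5$.

| $J$ | Intersected | Gaussian interval (12) | Sharp |
|---|---|---|---|
| 3 | $[-0.400,\ 0.800]$ | $[0.302,\ 0.566]$ | $[0.2,\ 0.6]$ |
| 9 | $[-0.672,\ 0.891]$ | $[0.234,\ 0.589]$ | $[0.2,\ 0.6]$ |
| 101 | $[-0.904,\ 0.968]$ | $[0.203,\ 0.599]$ | $[0.2,\ 0.6]$ |

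Taking $J=1$, $\beta=0$ and $k=\varepsilon$ gives $\nu(0)=\varepsilon$ and $\nu_G(0)=\varepsilon\sqrt{\pi/2}$. So the uniform error in (9) cannot be replaced by $o(\varepsilon)$.

## 7 Conclusion and Discussion

Separate regressions on many instruments can be pooled without assuming linearity, monotonicity or homogeneity of effects. Theorem 1 describes exactly what they imply. Theorem 2 shows that, for independent weak instruments, this depends essentially on the two prevalences and the covariance matrix of the two additive scores.

The gain over intersected bounds comes from joint validity, which is stronger than validity of each instrument taken alone. It can be tested through (2). The bounds remain wide when the instruments together explain little of $B$, as (12) shows.

We have taken $B$ to be binary and have ignored sampling error. For non-binary $C$ the bounds are sharp given its regression, but full conditional distributions may narrow them further. The constants in Theorem 2 have not been optimised.

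## A Appendix: Properties of Bounded Sums

We use the notation of Lemma 1. Any $d_j$ that vanishes almost surely may be discarded. Put $s_j^2=\sum_{i\le j}Ed_i^2$, so that $s_0=0$ and $s_J=\sigma$. In an induction step we write $d=d_j$, $s=s_{j-1}$ and $s_+=s_j$. Then $s_+\le s+\varepsilon$, so

$$Ed^2=(s_+-s)(s_++s),\qquad\tfrac12(s+s_+)\le s+\tfrac12\varepsilon.\tag{14}$$

### A.1 A convex comparison

Let $Q_s(z)=(s+\varepsilon)z+\tfrac12\varepsilon z|z|$. This function is odd and increasing, with $Q_s'(z)=s+\varepsilon+\varepsilon|z|$. The next lemma is a convex order analogue of Tusnády's inequality. Related coupling results are in Bretagnolle and Massart (1989) and Rio (2009).

**Lemma 2.** *For every real $q$, $E|q+S|\le E|q+Q_\sigma(Z)|$.*

*Proof.* Both $S$ and $Q_\sigma(Z)$ have mean zero. It therefore suffices to show that $E(S-q)_+\le\Psi_\sigma(q)$ for all $q$, where $\Psi_s(q)=E\{Q_s(Z)-q\}_+$. Jensen's inequality gives this for the empty sum. By independence and induction, it remains to prove

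$$E\Psi_s(q-d)\le\Psi_{s_+}(q).\tag{15}$$

Write $q=Q_s(z)$. Then

$$\Psi_{s_+}(q)\ge E\big[\{Q_{s_+}(Z)-q\}1_{Z>z}\big]=\Psi_s(q)+(s_+-s)\phi(z).$$

The function $\Psi_s$ is twice continuously differentiable, with $\Psi_s''(Q_s(w))=\phi(w)/Q_s'(w)$. By Taylor's theorem and (14), inequality (15) follows if

$$(s+\tfrac12\varepsilon)\frac{\phi(w)}{\phi(z)}\le s+\varepsilon+\varepsilon|w|\quad\text{whenever }|Q_s(w)-Q_s(z)|\le\varepsilon.\tag{16}$$

This is clear if $|w|\ge|z|$. Otherwise put $\Delta=|z|-|w|$ and $p=(|z|+|w|)/2$. Then

$$\varepsilon\ge Q_s(|z|)-Q_s(|w|)=\Delta(s+\varepsilon+\varepsilon p).$$

Hence $\Delta\le1$ and $\Delta p\le\varepsilon p/(s+\varepsilon+\varepsilon p)<1$. It follows that

$$\frac{\phi(w)}{\phi(z)}=e^{\Delta p}\le\frac1{1-\Delta p}\le1+\frac{\varepsilon p}{s+\varepsilon}.$$

The left side of (16) is therefore at most $s+\varepsilon/2+\varepsilon p$. Since $p=|w|+\Delta/2\le|w|+1/2$, this proves (16). ∎

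### A.2 Proof of Lemma 1(a)

If $\sigma=0$ then $N(t,\sigma)=|t|\le r$. So assume $\sigma>0$ and $N=N(t,\sigma)>r$. Changing the signs of $f$ and $S$ if necessary, take $t\ge0$. By (8) there is $z\ge0$ with $t=N\tau$ and $\sigma=2N\phi(z)$, where $\tau=2\Phi(z)-1$.

Put $q=Q_\sigma(z)\ge\sigma z$ and $M=q\tau+2\sigma\phi(z)$. Then $M\ge\sigma L(z)$. By Lemma 2,

$$NM=qt+\sigma^2\le E\{f(q+S)\}\le rE|q+Q_\sigma(Z)|.$$

The sign of $q+Q_\sigma(Z)$ is that of $z+Z$, so

$$E|q+Q_\sigma(Z)|=q\tau+2\int_z^\infty Q_\sigma(w)\phi(w)\,dw=M+\varepsilon H,$$

where $H=2\phi(z)+z\phi(z)+\Phi(-z)$. Thus $(N-r)M\le r\varepsilon H\le N\varepsilon H$, while $M\ge2N\phi(z)L(z)$. Using $\Phi(-z)/\phi(z)\le\sqrt{\pi/2}$ and $L(z)\ge\max\{z,\sqrt{2/\pi}\}$, we obtain

$$N-r\le\frac{\varepsilon H}{2\phi(z)L(z)}\le\varepsilon\Big(\sqrt{\frac\pi2}+\frac12+\frac\pi4\Big)<3\varepsilon.\qquad∎$$

### A.3 Proof of Lemma 1(b)

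For $\tau=2\Phi(z)-1\in(-1,1)$ define

$$I(\tau)=2\phi(z),\qquad D_s(z)=s+3\varepsilon\sqrt{2+z^2},\qquad F_s(\tau)=\frac{I(\tau)}{D_s(z)},$$

and set $F_s(\pm1)=0$. We have $dz/d\tau=1/I$ and $I'(\tau)=-z$, so $I$ is concave.

*Step 1: derivatives.* Write $D=D_s$, with primes on $D$ denoting derivatives in $z$. Then $zD'\ge0$ and $0<D''\le3\varepsilon/\sqrt2<D$. Differentiation gives

$$F_s'=-\frac zD-\frac{D'}{D^2},\qquad -IF_s''=\frac1D+\frac{D''}{D^2}-\frac{zD'}{D^2}-\frac{2D'^2}{D^3}\le\frac1{D-D''}.\tag{17}$$

With $p=|z|/\sqrt{2+z^2}\in[0,1)$,

$$|F_s'|\le\frac1{3\varepsilon}\Big\{p+\frac{p(1-p^2)}2\Big\}\le\frac1{3\varepsilon}.$$

So $F_s$ is Lipschitz on $[-1,1]$ with constant $1/(3\varepsilon)$.

*Step 2: one instrument.* Fix $\tau\in(-1,1)$ and put $c=F_{s_+}(\tau)$, so that $0<c\le F_s(\tau)$. We claim that $\tau+cd\in(-1,1)$ and

$$EF_s(\tau+cd)\ge c.\tag{18}$$

By Step 1, $\varepsilon c\le(1-|\tau|)/3$. So any $\tau'$ with $|\tau'-\tau|\le\varepsilon c$ lies in $(-1,1)$. It also satisfies $F_s(\tau')\ge F_s(\tau)-c/3\ge2c/3$. Write $\tau'=2\Phi(w)-1$. Concavity of $I$ gives

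$$I(\tau)\le I(\tau')+\varepsilon c|w|\le I(\tau')\Big\{1+\frac{3\varepsilon|w|}{2D(w)}\Big\}.$$

Since $s+\varepsilon/2\le D(w)$,

$$(s+\tfrac12\varepsilon)\frac{I(\tau)}{I(\tau')}\le s+\tfrac12\varepsilon+\tfrac32\varepsilon|w|\le D(w)-D''(w).$$

The last inequality holds because $3\sqrt{2+w^2}\ge3+3|w|/\sqrt2$ and $3>1/2+3/\sqrt2$. Combining this with (17) and (14),

$$-F_s''(\tau')\le\frac2{(s+s_+)I(\tau)}.$$

Taylor's theorem and (14) now give

$$EF_s(\tau+cd)\ge F_s(\tau)-\frac{c^2(s_+-s)}{I(\tau)}.$$

On the other hand $1/c-1/F_s(\tau)=(s_+-s)/I(\tau)$, so

$$F_s(\tau)-c=\frac{cF_s(\tau)(s_+-s)}{I(\tau)}\ge\frac{c^2(s_+-s)}{I(\tau)}.$$

This proves (18).

*Step 3: induction.* We construct $f_j(\tau)\in[-1,1]$, a jointly measurable function of $\tau\in(-1,1)$ and $A_1,\dots,A_j$, such that

$$Ef_j(\tau)=\tau,\qquad E\{f_j(\tau)\,|\,A_i\}=\tau+F_{s_j}(\tau)\,d_i\quad(i\le j).\tag{19}$$

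Start with $f_0(\tau)=\tau$. Given $f_{j-1}$, put

$$c=F_{s_j}(\tau),\qquad\tau'=\tau+cd_j(A_j),\qquad\kappa=\frac{c}{EF_{s_{j-1}}(\tau')}.$$

By (18), $0<\kappa\le1$. Define

$$f_j(\tau)=(1-\kappa)\tau'+\kappa f_{j-1}(\tau'),$$

which lies in $[-1,1]$. By independence, $E\{f_j(\tau)\,|\,A_j\}=\tau'$. For $i<j$,

$$E\{f_j(\tau)\,|\,A_i,A_j\}=\tau'+\kappa F_{s_{j-1}}(\tau')\,d_i .$$

Averaging over $A_j$ gives $\tau+cd_i$, which proves (19).

*Step 4: rescaling.* Put $R=N(t,\sigma)+7\varepsilon>|t|$ and $\tau=t/R=2\Phi(z)-1$. By (7), $zt+\sigma\le N(t,\sigma)L(z)$. Therefore

$$RI(\tau)=RL(z)-zt\ge\sigma+7\varepsilon L(z)\ge D_\sigma(z),$$

because $2+z^2\le(\pi+1)L(z)^2$ and $3\sqrt{\pi+1}<7$. Thus $RF_\sigma(\tau)\ge1$. The function

$$f=t+\frac{Rf_J(\tau)-t}{RF_\sigma(\tau)}$$

is a convex combination of $t$ and $Rf_J(\tau)$, so $|f|\le R$. By (19), $E(f\,|\,A_j)=t+d_j$ for every $j$. ∎
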